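# Finite Convergence of On-line BP Neural Networks with Small Initial Weights and Linearly Separable Training Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove finite convergence of on-line BP for networks with one tanh-like hidden layer, both layers being trained, when the patterns lie in the unit ball and are separable with margin $\gamma$. The assumptions concern only the width, the initial weights and the learning rates. For the variable-rate procedure of Shao, Wu and Yang with a small hidden-layer rate, it suffices that one hidden neuron starts within $\sqrt\gamma/40$ of the origin, and the order $\sqrt\gamma$ is optimal. For equal small constant rates and small nondegenerate initial weights of comparable size, about $\gamma^{-2}$ hidden neurons suffice, up to a logarithm. For small constant rates, zero initial hidden weights and small initial output weights of equal modulus, we find up to constant factors the width that a tanh network needs in order to converge under every order of presentation.

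**Key words:** on-line BP; finite convergence; margin; initial weights; critical width.

**MSC(2020):** 68T07

## 1. Introduction

The perceptron rule stops after finitely many updates on linearly separable patterns [3], and so does the on-line gradient method for a single sigmoidal neuron [4]. Gori and Maggini [2] stated an analogue for networks with a hidden layer. Shao, Wu and Yang [1] pointed out an error in that proof. They established finite convergence under two assumptions: (III) the output weights stay positive, and (IV) the weight vector of some hidden neuron stays bounded. Neither can be checked before training, and (IV) is itself a consequence of the conclusion.

Later work mostly freezes the output layer. In that setting, Brutzkus et al. [5] prove finite convergence for leaky ReLU networks, and Cai et al. [6] analyse batch descent for activations whose derivative is bounded away from zero. Both exclude sigmoids. Munteanu et al. [8] obtain a sufficient width of about $\gamma^{-2}$ for ReLU networks, with $\gamma$ a kernel margin. The closest result we know for tanh is that of Taheri and Thrampoulidis [7]. They treat $T$ steps of batch descent on the logistic loss, with zero initial hidden weights, frozen output weights $\pm p^{-1/2}$, and a width $p$ of order $\gamma^{-4}\log^4T$.

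Our purpose is to replace (III) and (IV) by conditions that can be verified in advance. Both layers are trained, and the order of the patterns is arbitrary.

- For the procedure of [1] with a small hidden-layer rate, one hidden neuron of initial norm at most $\sqrt\gamma/40$ guarantees finite convergence, wherever the other hidden neurons start (Theorem 1). This is false with $40\sqrt\gamma$ in place of $\sqrt\gamma/40$ (Theorem 4).
- For ordinary BP with small constant rates, finite convergence holds from small nondegenerate initial weights if the network is wide enough (Theorem 2). For equal rates and neurons of comparable size the required width is $\gamma^{-2}$ up to a logarithm, and the exponent is optimal.
- For tanh with small constant rates, zero initial hidden weights and small initial output weights of equal modulus, Theorems 3 and 5 give the critical width up to constant factors. With equal rates and the initial weights of [7] it is of order $\gamma^{-4/3}$.

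The comparison with [7] concerns the width only, since the algorithm and conclusions there are different.

We use the argument of [3], and we take from [1] the estimate of the output weights and the monotonicity along the separating vector. We also use the balance between adjacent layers. It is exact for gradient flows of linear and homogeneous networks [9, 10], and approximate near the origin for smooth activations [11]. Hyperbolic coordinates for linear networks appear in [9]. The new point is to control the loss of balance through the margin, along an arbitrary sequence of patterns, until training stops.

Section 2 fixes the notation, Section 3 contains the convergence theorems, and the Appendix gives the counterexamples.

## 2. Preliminaries

The network has $p$ hidden neurons with weights $W_i\in R^m$, and output weights $V=(v_1,\dots,v_p)^T$. On an input $U$ it computes
$$a_i=W_i^TU,\qquad H=(f(a_1),\dots,f(a_p))^T,\qquad a_0=V^TH,$$
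and outputs $f(a_0)$. We require two properties of $f$, both of which hold for $\tanh$.

**Property 1** $f$ is odd and $C^1$, $f'>0$, and $f(x)\to1$ as $x\to\infty$.

**Property 2** $1-x^2\le f'(x)\le1$.

Integration gives a third.

**Property 3** $|f(x)|\le|x|$, $\ |f(x)-x|\le|x|^3/3$, and $|xf'(x)-f(x)|\le|x|^3$.

Since $f$ is odd, we may multiply each pattern by its target $\pm1$ and take all targets equal to $1$, as in [1]. Vector norms are Euclidean and matrix norms are operator norms.

**Definition 1** *The patterns have margin $\gamma\in(0,1]$ if, for some unit vector $A$, every pattern $U$ satisfies*
$$\|U\|\le1,\qquad A^TU\ge\gamma. \tag{1}$$

We assume (1) throughout. Fix a tolerance $\varepsilon\in(0,1)$ and put $M=f^{-1}(1-\varepsilon)$. A presented pattern causes an update exactly when $1-f(a_0)\ge\varepsilon$, that is, when $a_0\le M$. The index $k$ counts updates only. Put $\psi=(1-f)f'$ and $\delta_k=\psi(a_0^k)$. With constants $\mu,\eta>0$, the output weights obey
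$$V^{k+1}=V^k+\eta\delta_kH^k, \tag{2}$$
and the hidden weights obey one of
$$W_i^{k+1}=W_i^k+\mu\delta_kf'(a_i^k)U^k, \tag{3}$$
$$W_i^{k+1}=W_i^k+\mu\delta_kv_i^kf'(a_i^k)U^k. \tag{4}$$

The *variable-rate procedure* (2), (3) is the recursion of [1]. It arises from the rate $\mu/v_i^k$, and is defined whatever the value of $v_i^k$. The *constant-rate procedure* (2), (4) is ordinary on-line BP.

A procedure *converges finitely* if it makes only finitely many updates. If every pattern is presented infinitely often, the final error is then below $\varepsilon$ on every pattern. About $\psi$ we use only that it is continuous and $0<\psi\le2$.

For the constant-rate procedure we put
$$\lambda=\sqrt{\mu/\eta},\qquad y_i=\lambda v_i,\qquad h_k=\sqrt{\mu\eta}\,\delta_k.$$
It then reads
$$y_i^{k+1}=y_i^k+h_kf(a_i^k),\qquad W_i^{k+1}=W_i^k+h_ky_i^kf'(a_i^k)U^k,\qquad \sum_iy_i^kf(a_i^k)\le\lambda M. \tag{5}$$

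## 3. Convergence of the on-line BP

**Lemma 1** *If $\sum_k\delta_k\le S$, then either procedure makes at most $S/\min_{[-\beta,M]}\psi$ updates, where $\beta=\sum_i|v_i^0|+p\eta S$.*

**Proof** By (2), $-\beta\le a_0^k\le M$ at every update. □

The next lemma concerns the linear part of (5). Given patterns $U^j$ and numbers $0<h_j\le1/2$, put
$$B_j=\begin{pmatrix}0&(U^j)^T\\U^j&0\end{pmatrix},\qquad L_j=e^{h_jB_j},\qquad P_{k,j}=L_{k-1}\cdots L_j,\qquad P_{k,k}=I.$$
With $e_0=(1,0,\dots,0)^T$, define
$$g_k=e_0^TP_{k,0}e_0,\qquad u_k=1+\gamma\sum_{j<k}h_jg_j.$$

**Lemma 2** *The first row of $P_{k,0}$ has the form $g_k(1,b^T)$ with $\|b\|\le1$. Moreover, for $j\le k$,*
$$g_{k+1}\le2g_k,\qquad \frac{u_k}{\sqrt5}\le g_k\le\frac{2u_k}\gamma,\qquad \|P_{k,0}\|\le2g_k,\qquad \|P_{k,j}\|\le\frac{20g_kg_j}{u_j^2}.$$

**Proof** Let $J=2e_0e_0^T-I$. Each $L_j$ is symmetric and satisfies $L_jJL_j=J$.

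The vector $P_{k,0}e_0=(g_k,X_k)$ is obtained from $e_0$ by following the flows $\dot g=(U^j)^TX$, $\dot X=gU^j$ for times $h_j$. Along these flows $g^2-\|X\|^2=1$, $g\ge1$, $|\dot g|\le g$ and $A^T\dot X\ge\gamma g$. Hence $g_{j+1}\le(1+2h_j)g_j$, which gives $g_{k+1}\le2g_k$ and $g_k\le2u_k/\gamma$. Also $s_k:=A^TX_k\ge(u_k-1)/2$, so
$$u_k^2\le5(1+s_k^2)\le5g_k^2. \tag{6}$$

Let $P=P_{k,j}$ and $\ell=P^Te_0=(\ell_0,\ell')$. This vector is obtained from $e_0$ by flows of the same kind, taken in reverse order. Thus $\ell_0\ge1$, $\ell_0^2-\|\ell'\|^2=1$ and $A^T\ell'\ge0$. From $P^TJP=J$ we get
$$\|Pz\|^2=2(\ell^Tz)^2-z^TJz\le4\ell_0^2\|z\|^2.$$
For $j=0$ we have $\ell_0=g_k$, which proves the assertions about $P_{k,0}$.

For general $j$, split $\ell'$ and $X_j$ into components along $A$ and orthogonal to $A$. Both components along $A$ are nonnegative, so
$$g_k=\ell_0g_j+\ell'^TX_j\ge\ell_0\Big(g_j-\sqrt{g_j^2-1-s_j^2}\Big)\ge\ell_0\frac{1+s_j^2}{2g_j}.$$
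Together with $\|P\|\le2\ell_0$ and (6), this gives the last bound. □

We turn to the main results, beginning with the procedure of [1].

**Theorem 1** *Suppose that $n\ge1$ of the hidden neurons satisfy $\|W_i^0\|\le\sqrt\gamma/40$, and that*
$$\mu(M+\eta p)\le10^{-6}n\eta\gamma^{5/2},\qquad \mu\|V^0\|\le10^{-6}\sqrt n\,\eta\gamma. \tag{7}$$
*Then the variable-rate procedure converges finitely for every order of presentation, and $\sum_k\delta_k\le1/(10\mu\sqrt\gamma)$.*

**Proof** Put
$$r=\sqrt\gamma/10,\qquad T_k=\mu\sum_{j<k}\delta_j,\qquad \bar W^k=\mu\sum_{j<k}\delta_jU^j.$$
By (1), $\|\bar W^k\|\ge\gamma T_k$. In view of Lemma 1, it suffices to show that $\|\bar W^k\|<r$ for all $k$.

Suppose that $K$ is the first index where this fails. By (7), $2\mu\le\gamma r/50$. So $\|\bar W^k\|\le1.02r$ and $T_k\le1.02r/\gamma$ for $k\le K$.

Let $i$ be one of the $n$ neurons, and let $k\le K$. If $\|W_i^j\|\le1.5r$ for $j<k$, then (3) and Property 2 give
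$$\|W_i^k-\bar W^k\|\le r/4+(1.5r)^2T_k\le0.28r.$$
By induction, $\|W_i^k\|\le1.5r$ for all $k\le K$, and $\|W_i^K\|\ge0.72r$.

By (2), (3) and Property 3,
$$\|W_i^{k+1}\|^2-\|W_i^k\|^2\le\frac{2\mu}\eta(v_i^{k+1}-v_i^k)+\mu\delta_k\big(2|a_i^k|^3+2\mu\big).$$
Summing over $k<K$, we find
$$\frac{2\mu}\eta(v_i^K-v_i^0)\ge(0.72r)^2-\frac{r^2}{16}-\frac{1.02r}\gamma\Big(6.75r^3+\frac{\gamma r}{50}\Big)\ge\frac{r^2}3.$$
Therefore $\|V^K-V^0\|\ge G:=\sqrt n\,\eta\gamma/(600\mu)$.

On the other hand, (2) and $a_0^k\le M$ imply
$$\|V^{k+1}\|^2\le\|V^k\|^2+2\eta\delta_k(M+\eta p).$$
By (7), $\|V^0\|\le G/4$ and
$$\|V^K\|^2\le\frac{G^2}{16}+\frac{2\eta(M+\eta p)T_K}\mu\le\frac{G^2}{16}+0.08G^2<\frac{G^2}4.$$
So $\|V^K-V^0\|<G$, a contradiction. □

With constant rates the output weights may change sign, and $A^TW_i$ is no longer monotone. Lemma 2 takes the place of this monotonicity. Let $Z^k$ be the $(m+1)\times p$ matrix with columns $z_i^k=(y_i^k,W_i^k)$.

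**Theorem 2** *Let $\sigma,\rho,\theta>0$ satisfy*
$$\max_i\|z_i^0\|\le\sigma,\qquad \|Z^0\|\le\rho,\qquad \|(1,b^T)Z^0\|\ge\theta\rho\ \text{ whenever }\|b\|\le1. \tag{8}$$
*Put*
$$\Gamma=1+\frac{\lambda M}{\gamma\rho^2},\qquad \Lambda=\log\big(100\,\theta^{-3/2}\Gamma^{1/2}\big),\qquad \Xi=\sqrt{\mu\eta}\min\{\gamma^{-1},\Gamma^{1/3}\}+\sigma^2\Gamma.$$
*If $\Xi\Lambda\le10^{-6}\theta^4\gamma$, then the constant-rate procedure converges finitely for every order of presentation, and $\sum_k\delta_k\le3\Lambda/(\gamma\sqrt{\mu\eta})$.*

**Proof** Note that $\theta\le1$, $\Lambda\ge1$ and $h_j\le2\cdot10^{-6}\theta^4\gamma$. Apply Lemma 2 to the $h_j$ and $U^j$ of the actual run. Let $q_k=\lambda\|V^k\|/\rho$. We prove by induction that
$$\|z_i^k\|\le3\sigma g_k,\qquad \|Z^k\|\le3\rho g_k,\qquad q_k\ge\theta g_k/2,\qquad q_k^3\le27\Gamma u_k. \tag{9}$$
The last two inequalities, together with $u_k\le\sqrt5g_k$, imply
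$$g_k^3\le216\,\theta^{-3}\Gamma u_k,\qquad g_k^2\le484\,\theta^{-3}\Gamma,\qquad u_k\le50\,\theta^{-3/2}\Gamma^{1/2}. \tag{10}$$
For $k=0$, (9) follows from (8). Assume it for all indices below $k$. Then $u_k\le2u_{k-1}\le e^\Lambda$.

Write $Z^{j+1}=L_jZ^j+E^j$ for $j<k$. By (5), the $i$th column of $E^j$ is
$$E_i^j=h_j\big(f(a_i^j)-a_i^j,\ y_i^j(f'(a_i^j)-1)U^j\big)-(L_j-I-h_jB_j)z_i^j.$$
Here $\|L_j-I-h_jB_j\|\le h_j^2$ and $(a_i^j)^2\le9\sigma^2g_j^2$. The first terms of the columns form a sum of two matrices of rank at most one. The vectors $(a_i^j)_{i=1}^p$ and $(y_i^j)_{i=1}^p$ have norm at most $\|Z^j\|$. Hence Properties 2 and 3 give
$$\|E_i^j\|\le h_j(h_j+12\sigma^2g_j^2)\|z_i^j\|,\qquad \|E^j\|\le h_j(h_j+12\sigma^2g_j^2)\|Z^j\|.$$

By (10) and $g_j\le2u_j/\gamma$,
$$h_jg_j+12\sigma^2g_j^3\le2592\,\theta^{-3}\Xi u_j.$$
Now $Z^k-P_{k,0}Z^0=\sum_{j<k}P_{k,j+1}E^j$, and Lemma 2 gives $\|P_{k,j+1}\|\le40g_kg_j/u_{j+1}^2$. So both $\|z_i^k-P_{k,0}z_i^0\|/(\sigma g_k)$ and $\|Z^k-P_{k,0}Z^0\|/(\rho g_k)$ are at most
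$$120\sum_{j<k}\frac{h_jg_j(h_jg_j+12\sigma^2g_j^3)}{u_{j+1}^2}\le\frac{311040\,\Xi}{\theta^3\gamma}\sum_{j<k}\frac{u_{j+1}-u_j}{u_{j+1}}\le\frac{311040\,\Xi\Lambda}{\theta^3\gamma}\le\frac\theta2.$$
The first three inequalities of (9) follow from this estimate, (8), and the assertions of Lemma 2 about $P_{k,0}$.

For the fourth, put $j=k-1$. By (5), $\|H^j\|\le\|Z^j\|$ and (10),
$$q_k^2-q_j^2\le2h_j\lambda M/\rho^2+9h_j^2g_j^2\le3\gamma\Gamma h_j.$$
Since $q_k\le3g_k\le6g_j$, convexity of $x^{3/2}$ gives
$$q_k^3-q_j^3\le\tfrac32q_k(q_k^2-q_j^2)\le27\Gamma(u_k-u_j).$$
This completes the induction.

Finally, $u_{j+1}/u_j\ge1+\gamma h_j/\sqrt5\ge e^{\gamma h_j/3}$. So $\sum_jh_j\le3\Lambda/\gamma$, and Lemma 1 applies. □

When the hidden weights start at zero, the width can be determined more precisely. Suppose that
$$W_i^0=0,\qquad \lambda|v_i^0|=\nu>0\quad(1\le i\le p), \tag{11}$$
and put
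$$p^*=\frac{\lambda M}{\gamma(\gamma+\sqrt\nu)},\qquad \kappa=\frac{\lambda M}p.$$
Since $f$ is odd, $z_i^k=\pm(y_k,W^k)$ for a single sequence with $y_0=\nu$ and $W^0=0$. Writing $a=W^TU$, an update occurs exactly when $yf(a)\le\kappa$, and it is given by
$$y\mapsto y+hf(a),\qquad W\mapsto W+hyf'(a)U. \tag{12}$$
It changes $\|W\|^2-y^2$ by
$$2hy\big(af'(a)-f(a)\big)+h^2\big(y^2f'(a)^2\|U\|^2-f(a)^2\big). \tag{13}$$

**Theorem 3** *There is an absolute constant $c>0$ such that, if (11) holds with $\nu\le c$, $\sqrt{\mu\eta}\le c\gamma^2$ and $p\ge p^*/c$, then the constant-rate procedure converges finitely for every order of presentation.*

**Proof** We have $\kappa\le c\gamma(\gamma+\sqrt\nu)$ and $h_j\le2c\gamma^2$. We show by induction that
$$0<y_k\le1/4,\qquad 2y_k^2\ge\nu^2+\|W^k\|^2. \tag{14}$$
This is clear for $k=0$. Assume it for $j<k$, and put $\tau=\sum_{j<k}h_jy_j$ and $D=\nu+\gamma\tau$.

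For $j<k$ we have $|a^j|\le2y_j\le1/2$. Hence $f'(a^j)\ge1/2$, $|a^j|\le2|f(a^j)|$ and $0<y_{j+1}\le2y_j$. In particular $A^TW^k\ge\gamma\tau/2$, so
$$D^2\le5(\nu^2+\|W^k\|^2). \tag{15}$$

From $y_{j+1}-y_j\le h_j\min\{2y_j,\kappa/y_j\}$ we get
$$y_{j+1}^3-y_j^3\le12\kappa h_jy_j,\qquad y_{j+1}^4-y_j^4\le32\kappa h_jy_j^2.$$
Therefore, for $j\le k$,
$$y_j\le\bar y:=\nu+3\min\{\tau,(\kappa\tau)^{1/3}\}.$$
The total decrease of the positive sequence $y_j^4$ is at most $\nu^4$ plus its total increase. So
$$\sum_{j<k}|y_{j+1}^4-y_j^4|\le\nu^4+64\kappa\bar y\tau.$$

The first term of (13) is at most
$$2h_jy_j|a^j|^3\le16y_j^3|y_{j+1}-y_j|\le16|y_{j+1}^4-y_j^4|,$$
and the second is at most $h_j^2y_j^2$. Summation gives
$$\nu^2+\|W^k\|^2-y_k^2\le16\nu^4+(1024\kappa+2c\gamma^2)\bar y\tau. \tag{16}$$

We always have $\bar y\tau\le3D^2/\gamma^2$. If $\sqrt\nu\le\gamma$, this gives $\kappa\bar y\tau\le6cD^2$. Otherwise $\kappa\tau\le2c\sqrt\nu D\le2cD^{3/2}$, and
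$$\kappa\bar y\tau\le\nu\kappa\tau+3(\kappa\tau)^{4/3}\le\big(2c+3(2c)^{4/3}\big)D^2.$$
For small $c$, the right side of (16) is therefore at most $D^2/10$. With (15), this proves the second part of (14) and shows that $D\le4y_k$.

It follows that $\kappa\tau\le2cD\le8cy_k$. So $y_k\le c+6(cy_k)^{1/3}$, which forces $y_k\le1/4$ when $c$ is small. The induction is complete.

We have also obtained $\gamma\tau\le D\le1$ and $y_j\ge\nu/2$. Thus $\sum_jh_j\le2/(\gamma\nu)$, and Lemma 1 applies. □

In the remarks, $c$ and $C$ denote suitable absolute constants.

**Remark 1** Initial weights in Theorem 2. Suppose that $\lambda|v_i^0|=\nu$ and $\|W_i^0\|\le\nu/2$ for all $i$. Then (8) holds with $\sigma=2\nu$, $\rho=2\nu\sqrt p$ and $\theta=1/4$. It suffices that
$$\nu^2\le c\gamma/\Lambda,\qquad \sqrt{\mu\eta}\le c\gamma^2/\Lambda,\qquad p\ge C\lambda M\Lambda\gamma^{-2}.$$
Neither the dimension nor the number of patterns enters. For $\mu=\eta$ and $\nu=\gamma^2$, Theorem 5 shows that this width is optimal up to a factor of order $\log(1/\gamma)$.

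Gaussian initial weights are also covered. For $N\ge n$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [13, Corollary 5.35]. Let $\mu=\eta$ and $p\ge16(m+1)$, and let all initial weights be independent $N(0,1/p)$. Apply this fact to $\sqrt p\,(Z^0)^T$ and to each $\sqrt p\,z_i^0$. With probability at least $1-2e^{-p/32}-2/p$, (8) holds with $\rho=3/2$, $\theta=1/3$ and $\sigma^2=C(m+\log p)/p$. On that event it suffices that
$$\eta\le c\gamma^2/\Lambda,\qquad p\ge C(1+M)(m+\log p)\Lambda\gamma^{-2},$$
where $\Lambda$ is of order $\log(2+M/\gamma)$.

**Remark 2** The initial weights of [7]. Let $f=\tanh$, $\mu=\eta$ and $\nu=p^{-1/2}$ in (11). Then $p/p^*=(p\gamma^2+p^{3/4}\gamma)/M$. Fix $\varepsilon$, and take $\gamma$ and then $\eta$ small. Theorem 3 gives finite convergence for $p\ge C(M/\gamma)^{4/3}$. Theorem 5 gives a nonterminating run for $C/\gamma\le p\le c(M/\gamma)^{4/3}$.

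**Remark 3** The number of updates. For the square error, the bound of Lemma 1 may be exponentially large. All the proofs apply also to $f=\tanh$ with the cross-entropy error, for which $\psi=1-f$. Then $\delta_k\ge\varepsilon$, so there are at most $\sum_k\delta_k/\varepsilon$ updates. In the first setting of Remark 1, take $\nu^2=c\gamma$, $\sqrt{\mu\eta}=c\gamma$ and $p\ge C\lambda M\gamma^{-2}$. Then $\Gamma\le2$, and Theorem 2 gives $O(\varepsilon^{-1}\gamma^{-2})$ updates. This is the dependence on $\gamma$ of the perceptron rule.

## Appendix: Two counterexamples

Here $f=\tanh$, $m=2$, $A=(0,1)^T$, and hidden weights are written $W=(t,s)^T$. The first example shows that the radius in Theorem 1 has the right order.

**Theorem 4** *Let $\gamma\le1/900$, and take the patterns $U_+=(1/4,\gamma)^T$ and $U_-=(-1/2,\gamma)^T$. Suppose that $W_i^0=(40\sqrt\gamma,0)^T$ for all $i$, and that (7) holds with $n=p$. Then, whatever the order of presentation, every network produced by the variable-rate procedure has output at most $0$ on one of the two patterns.*

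**Proof** All the $W_i$ remain equal. Put
$$\beta=\frac{3t}4,\qquad \omega=\frac\mu{\eta p}\sum_iv_i,\qquad F(\beta)=\frac{16}9(\cosh\beta-1),\qquad \Phi=F(\beta)-\omega.$$
Initially $\beta_0=30\sqrt\gamma\le1$, $F(\beta_0)\ge800\gamma$ and $|\omega_0|\le\gamma$. So $\Phi_0\ge F(\beta_0)/2$.

Let $a=W^TU$ and $h=\mu\delta_kf'(a)\le2\mu$. An update adds $\gamma h$ to $s$ and $\frac h2\sinh2a$ to $\omega$. It adds $3h/16$ to $\beta$ for $U_+$, and $-3h/8$ for $U_-$. We show by induction that
$$\beta>0,\qquad \omega\ge-\gamma,\qquad \Phi\ge\Phi_0\exp\frac{\beta_0s}{600\gamma}. \tag{17}$$

Assume (17). Since $s\ge0$, we have $F(\beta)\ge\Phi/2\ge F(\beta_0)/4$. As $F(\beta)/\beta^2$ is increasing, $\beta\ge\beta_0/2$. Moreover,
$$\frac{\beta_0s}{600\gamma}\le\log\frac{4F(\beta)}{F(\beta_0)}\le2\log\frac{2\beta}{\beta_0}+\beta\le\frac{3\beta}{\beta_0}.$$
Hence
$$\gamma s\le\frac{\beta_0^2\beta}{450}\le\min\Big\{\frac\beta{30},\frac{\sinh\beta-\beta}{18}\Big\}. \tag{18}$$
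Write $\gamma s=x\beta/3$, so that $0\le x\le1/10$. Then
$$W^TU_+=(1+x)\beta/3>0,\qquad W^TU_-=-(2-x)\beta/3<0. \tag{19}$$

By convexity of $F$, the increment of $\Phi$ divided by $h$ is at least
$$\tfrac13\sinh\beta-\tfrac12\sinh\big(\tfrac23(1+x)\beta\big)\qquad\text{or}\qquad\tfrac12\sinh\big(\tfrac23(2-x)\beta\big)-\tfrac23\sinh\beta,$$
for $U_+$ and $U_-$ respectively. Expand both in powers of $\beta$ with $x$ fixed. In both, the linear term is $-\gamma s$, and the coefficient of $\beta^j/j!$ is at least $1/9$ for every odd $j\ge3$. By (18), both are at least $(\sinh\beta-\beta)/18$.

We also have $\sinh\beta-\beta\ge\frac14\min\{\beta,1\}(\cosh\beta-1)$. This follows from the Taylor series for $\beta\le1$, and then by differentiation for $\beta\ge1$. So $\Phi$ is multiplied by at least $1+h\beta_0/512\ge e^{h\beta_0/600}$. This preserves the third inequality of (17). The first is preserved because $h<\beta_0/2$.

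As for the second, $U_+$ increases $\omega$. For $U_-$, (19) gives $f(a)\le-\sqrt\gamma$, so an update requires
$$\omega\ge-\frac{\mu M}{\eta p\sqrt\gamma}\ge-\frac\gamma2.$$
The update then lowers $\omega$ by at most $2\mu\le\gamma/2$. Thus (17) and (19) hold at all times, and the two outputs are never both positive. □

Assumption (III) can hold in this example. Let $2\eta p\le M$, and let all $v_i^0$ be equal and positive. Present $U_-$ when $v_i>2\eta$, and $U_+$ otherwise. Every presentation is then an update, $v_i$ stays positive and bounded, and its increments are bounded away from zero in modulus. So both patterns recur. Consequently (IV) cannot simply be deleted from the theorem of [1].

The second example matches Theorem 3. We first drive the output weights to zero, and then hold them near zero by a switching rule, in the manner of sliding mode control. That constant-step SGD can be attracted to a saddle was shown, for other examples, in [12].

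**Lemma 3** *Let $\gamma\le1/10$, $\gamma\le\alpha\le1/2$ and $0<\bar h\le\gamma^2/100$. Put*
$$U_+=(\alpha,\gamma)^T,\quad U_-=(-1/2,\gamma)^T,\quad w=y+\gamma s,\quad r=\sqrt{t^2+s^2-y^2}.$$
*Iterate (12) with any steps $h\in[\gamma\bar h,\bar h]$, using $U_+$ when $w\le0$ and $U_-$ otherwise. Suppose that initially*
$$t>0,\qquad 0<r^2<\gamma/4000,\qquad |w|<\gamma r/100,\qquad |s|<r/50. \tag{20}$$
*Then at every step $W^TU_+>0>W^TU_-$ and $|yf(a)|\le\gamma^2$, and both patterns occur infinitely often.*

**Proof** A hat denotes the value after one step. Define a nonincreasing sequence by $b_0=1/100$ and $\hat b=\max\{(1-\gamma^2h/8)b,\ 2\bar h/\gamma\}$. We show that the following inequalities are preserved:
$$t>0,\quad r>0,\quad |w|\le\gamma br,\quad |s|\le2br,\quad b+\log r\le b_0+\log r_0. \tag{21}$$

They imply $r^2\le\gamma/1000$, $|y|\le3\gamma br$ and $|t/r-1|\le10^{-3}$. Let $u$ be the first coordinate of either pattern, so that $\gamma\le|u|\le1/2$. Then $a/(ur)$ and $f(a)/(ur)$ lie in $[0.97,1.03]$, and $f'(a)\ge1/2$. This gives the asserted signs and the bound on $yf(a)$.

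The first term of (13) has modulus at most $4h\gamma bu^2r^4$. The second lies between $-2h^2u^2r^2$ and $-h^2u^2r^2/2$. Hence
$$-\gamma^2h/8\le\hat r^2/r^2-1\le hu^2(4\gamma br^2-h/2).$$
If $b\ge4\bar h/\gamma$, then $\log(\hat r/r)\le\gamma^2hb/8=b-\hat b$. Otherwise $4\gamma br^2\le\gamma\bar h/2\le h/2$, and $\hat r\le r$. In both cases $b+\log r$ does not increase.

We also have $\hat t>0$, $\hat r\ge(1-\gamma^2h/8)r$ and $\hat b\hat r\ge(1-\gamma^2h/4)br$. Since
$$\hat s=(1-h\gamma^2f'(a))s+h\gamma f'(a)w,$$
it follows that $|\hat s|\le2br(1-\gamma^2h/4)\le2\hat b\hat r$.

The increment $\hat w-w=h(f(a)+\gamma^2yf'(a))$ has the sign of $u$, and its modulus lies between $h\gamma r/2$ and $hr$. By the switching rule,
$$|\hat w|\le\max\{|w|-h\gamma r/2,\ hr\}\le\gamma\hat b\hat r.$$
This proves (21).

If the same pattern is chosen again at the next step, then $|\hat w|\le|w|-h\gamma r/2$, and so $|\hat w|/\hat r\le|w|/r-h\gamma/4$. Since $h\ge\gamma\bar h$, this cannot continue for ever. □

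**Theorem 5** *There are an absolute constant $c>0$ and a number $\gamma_0=\gamma_0(\varepsilon)>0$ with the following property. Fix $\lambda$, and let (11) hold with $\gamma\le\gamma_0$, $\nu\le c\sqrt\gamma$ and $p\le cp^*$. Then there are two patterns with margin $\gamma$ such that, for all sufficiently small $\sqrt{\mu\eta}$, the constant-rate procedure makes infinitely many updates under some order in which both patterns occur infinitely often.*

**Proof** Let $K$ be a large absolute constant. Put $R=K^2(\gamma+\sqrt\nu)$ and $\alpha=K\gamma/R$, and take the patterns of Lemma 3. Choose $c$ and $\gamma_0$ so small that
$$R\le1/K,\qquad R^4\le\gamma/1000,\qquad \kappa>4K\gamma R,\qquad 2\gamma\le\min_{[-M,M]}\psi.$$
Note that $\gamma\le R/K^2$, $\nu\le R^2/K^4$ and $\gamma\le\alpha\le1/K$. All constants in the $O$-terms below are absolute.

Consider the flow $\dot y=f(a)$, $\dot W=yf'(a)U$ for a fixed pattern $U$. Differentiation shows that it conserves
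$$I_U=y^2-\sinh^2(a)/\|U\|^2.$$

Start from $y=\nu$, $W=0$ with $U_+$. Then $y$ increases, and $W$ moves along the ray through $U_+$. It reaches $W_*=(R,R^2/K)^T$ in finite time. On this arc $0\le a\le2K\gamma\le2R/K$. At its end,
$$y^2=\nu^2+\|W_*\|^2(\sinh a/a)^2=R^2+O(R^4/K^2).$$
Thus $yf(a)\le4K\gamma R<\kappa$ along the whole arc.

Now switch to $U_-$. At $W_*$ we have $a=-R/2+\gamma R^2/K$, and so
$$\sinh^2(a)/\|U_-\|^2=R^2+R^4/12+O(R^4/K^2).$$
Hence $I_{U_-}=-\frac{R^4}{12}(1+O(K^{-2}))<0$. It follows that $a$ stays negative and bounded away from zero, so $y$ decreases to $0$ in finite time.

On this second arc $yf(a)\le0$ and $W=W_*+\tau U_-$ with $\tau\ge0$. Since $a<0$, we have $\tau\le2R$. At the end of the arc $\sinh^2a=-\|U_-\|^2I_{U_-}$, and therefore
$$y=0,\qquad 0<s\le\frac{3R^2}K,\qquad t=2|a|+2\gamma s=\frac{R^2}{\sqrt{12}}\big(1+O(K^{-1})\big).$$
For large $K$, this point satisfies the open conditions (20).

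The recursion (12) is Euler's method for these flows, with steps at most $\bar h=2\sqrt{\mu\eta}$. Present $U_+$ and then $U_-$, each until the sum of its steps reaches the duration of the corresponding arc. On a compact neighbourhood of each arc, $yf(a)<\kappa$ and $\psi(a_0)$ is bounded away from zero. The arcs do not depend on $\bar h$, and Euler polygons converge uniformly as $\bar h\to0$. So, for small $\bar h$, every one of these presentations is an update, and (20) is reached after finitely many steps.

From then on use the rule of Lemma 3. At each step $|yf(a)|\le\gamma^2\le\kappa$, that is, $|a_0|\le M$. So the presentation is an update, and its step lies in $[\gamma\bar h,\bar h]$, as the induction in Lemma 3 requires. The updates never stop, and both patterns recur. □

The order in Theorem 5 is chosen from the current weights, so the theorem says nothing about a random order. We also do not know whether the exponent $5/2$ in (7) is the best possible.
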